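# A One-Pass Convergence Proof for Quasi-Newton Methods That Use Part of the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem of Byrd, Schnabel, and Shultz for the BFGS method supplemented by updates with exact Hessian information. The theorem gives q-superlinear convergence from any positive definite initial matrix. It assumes that the initial level set is convex, that the Hessian is uniformly positive definite and Lipschitz continuous there, and that the line search gives sufficient decrease and takes unit steps under the usual local condition. We show that a single quantity, the trace and log-determinant measure of the Hessian approximation plus a multiple of the objective value, never increases. Convergence and its superlinear rate both follow from this, with no preliminary proof of linear convergence. The same argument covers sequential updates, multiple updates, and the ordinary BFGS method.

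## 1. Introduction

This paper concerns the convergence of quasi-Newton methods for the problem

$$\underset{x\in\mathbf R^n}{\text{minimize}}\ f(x), \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ is continuous, and is smooth and uniformly convex on the initial level set. Byrd, Schnabel, and Shultz [1988] proposed using the spare processors of a parallel computer to evaluate the Hessian along several directions at each iteration, and incorporating this information by extra BFGS updates. Their main theoretical result is that, with exact Hessian information and a standard line search, the method keeps the global and q-superlinear convergence established for BFGS by Powell [1976]. They prove this for sequential updates in their Theorem 3.1, and for a multiple update in their Theorem 3.2.

Their proof rests on three theorems of Byrd and Nocedal [1989], and passes twice over the sequence of updates. The first pass shows that a fixed fraction of the updates are made along good directions. A count shows that enough of these are step directions, and r-linear convergence follows. The errors are therefore summable, which allows a second pass to establish the condition of Dennis and Moré [1974]. A separate lemma on conjugate directions then reduces the multiple update to the sequential one.

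Later analyses also begin by proving a linear rate. Examples are Gao and Goldfarb [2018] for a block BFGS method, and Rodomanov [2024] and Jin, Jiang, and Mokhtari [2024], who go on to obtain explicit complexity bounds for BFGS.

The purpose of this paper is to show that one pass is enough. Let $\psi$ be the matrix function of Byrd and Nocedal, in variables for which the Hessian at the solution is the identity. At each iteration $\psi$ loses an amount $\delta_k\ge0$ that measures the error of the Hessian approximation along the step, and gains at most a multiple of $\|\nabla f(x_k)\|^2$. If $\delta_k$ is large, the loss outweighs the gain. If it is not, the search direction is good, and the decrease in $f$ pays for the gain. Hence $\psi+Cf$ falls by at least $\delta_k/2$ at every iteration, for a suitable constant $C$. The counting argument, the linear rate, the second pass, and the conjugate directions are all unnecessary.

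The closest device that we know of is due to Kumada, Marumo, and Takeda [2026], who add a multiple of $(f(x_k)-\min f)^{1/2}$ to a matrix distance to obtain a decreasing potential. Their algorithm falls back on gradient steps, so that a fixed contraction of $f(x_k)-\min f$ is available at every iteration from the outset. The method considered here has no such safeguard. The two-case argument above replaces it, and to our knowledge this argument is new.

Section 2 describes the algorithm. Section 3 contains the assumptions and the complete proof, which uses only elementary calculus and linear algebra. Section 4 summarizes the argument and mentions some questions that it leaves open.

## 2. The BFGS Method with Partial Hessian Information

All the updates that we need have one form. For positive definite $B,G\in\mathbf R^{n\times n}$ and a matrix $U\in\mathbf R^{n\times p}$ of full column rank, let

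$$\mathrm{BFGS}(B,G,U)=B-BU(U^TBU)^{-1}U^TB+GU(U^TGU)^{-1}U^TG. \tag{2.1}$$

Throughout, positive definite matrices are symmetric, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$.

---

**Algorithm 2.1 -- BFGS Method with Extra Hessian Updates**

Given $x_0$, a positive definite matrix $B_0$, and an integer $q\ge0$.

At iteration $k$, stop if $g_k=0$. Otherwise:

{ step }

$\quad d_k:=-B_k^{-1}g_k$, choose $\lambda_k$ by a line search, $s_k:=\lambda_kd_k$, $x_{k+1}:=x_k+s_k$

{ secant update }

$\quad B:=\mathrm{BFGS}(B_k,\bar G_k,s_k)$, where $\bar G_k=\int_0^1\nabla^2f(x_k+\tau s_k)\,d\tau$

{ extra updates }

$\quad$ at most $q$ times: choose any $U$ of full column rank, and set $B:=\mathrm{BFGS}(B,\nabla^2f(x_{k+1}),U)$

$\quad B_{k+1}:=B$

---

Since $\bar G_ks_k=g_{k+1}-g_k$, the secant update is the usual one and does not require $\bar G_k$ to be formed. The case $q=0$ is the ordinary BFGS method.

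The sequential scheme of Byrd, Schnabel, and Shultz [1988], their equation (3.6), makes $q$ extra updates of one column each. Their multiple scheme (3.7a) makes one extra update with $q$ columns. Their hypothesis that the extra Hessian information is exact is built into Algorithm 2.1, and their tests for positive curvature always succeed under the assumptions below. Thus a convergence theorem for Algorithm 2.1 contains both of their theorems.

## 3. Convergence Analysis

### 3.1 Assumptions on the Function and the Line Search

We work under the remaining hypotheses of Byrd, Schnabel, and Shultz.

**Assumptions 3.1.**

(1) The set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex, and $\nabla^2f$ exists and is Lipschitz continuous on $\Omega$, with constant $L>0$.

(2) For all $x\in\Omega$, the eigenvalues of $\nabla^2f(x)$ lie in a fixed interval $[\mu_1,\mu_2]$ with $\mu_1>0$.

(3) For some constants $\eta_1,\eta_2>0$ and every $k$,

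$$f_k-f_{k+1}\ \ge\ \min\left\{\eta_1\frac{(g_k^Td_k)^2}{\|d_k\|^2},\ -\eta_2\,g_k^Td_k\right\}. \tag{3.1}$$

(4) For some $\epsilon>0$, the line search takes $\lambda_k=1$ whenever $\|(B_k-\nabla^2f(x_*))d_k\|\le\epsilon\|d_k\|$ and $\|x_k-x_*\|\le\epsilon$. Here $x_*$ is the minimizer of $f$.

Condition (3.1) says that one of their two decrease conditions, (3.8) or (3.9), holds. The convexity of $\Omega$ is tacit in their paper, which applies (2) along line segments and infers that the minimizer is unique. That inference needs it, as $f(x)=(x^2-1)^2$ with $x_0=1.1$ shows.

We record one consequence of (1) and (2). If $z\in\Omega$ and $f(x)\le f(z)$, Taylor's theorem gives

$$0\ge f(x)-f(z)\ge-\|\nabla f(z)\|\,\|x-z\|+\tfrac12\mu_1\|x-z\|^2,$$

and hence

$$\|x-z\|\le 2\|\nabla f(z)\|/\mu_1. \tag{3.2}$$

Taking $z=x_0$ shows that the closed set $\Omega$ is compact, so $x_*$ exists. By (3.2) again, it is the only stationary point in $\Omega$.

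### 3.2 The Effect of One Update

Following Byrd and Nocedal [1989], for a positive definite matrix $A$ with eigenvalues $t_1,\dots,t_m$ we define

$$\psi(A)=\operatorname{tr}A-\ln\det A-m=\sum_{i=1}^m(t_i-1-\ln t_i)\ \ge0 .$$

We also define, for $a>0$ and $\beta\ge0$,

$$\delta(a,\beta)=(a-1-\ln a)+\beta^2/a .$$

Both terms are nonnegative, and the first vanishes only at $a=1$ and tends to infinity as $a\to0$ or $a\to\infty$. It follows that the sets $\{\delta\le T\}$ are compact subsets of $(0,\infty)\times[0,\infty)$, and that $\delta(a,\beta)\to0$ implies $(a,\beta)\to(1,0)$.

**Lemma 3.1.** *Let $B$ and $G$ be positive definite and let $U$ have full column rank. Then $B_+=\mathrm{BFGS}(B,G,U)$ is positive definite, and*

$$\psi(B_+)\le\psi(B)+\psi(G). \tag{3.3}$$

*If $U$ is a single column parallel to the unit vector $u$, and $Bu=au+b$ with $b^Tu=0$, then*

$$\psi(B_+)\le\psi(B)+\psi(G)-\delta(a,\|b\|). \tag{3.4}$$

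**Proof.** Formula (2.1) is unchanged if $U$ is multiplied on the right by a nonsingular matrix. After an orthogonal change of basis, which preserves $\psi$, we may therefore assume that $U$ consists of the first $p$ columns of the identity.

Partition each positive definite matrix $A$ accordingly, and let $A'=A_{22}-A_{21}A_{11}^{-1}A_{12}$ be its Schur complement. (If $p=n$, then $A'$ is empty and $\psi(A')=0$.) Since $\det A=\det A_{11}\det A'$, we have

$$\psi(A)=\psi(A')+D(A),\qquad\text{where}\quad D(A)=\psi(A_{11})+\operatorname{tr}(A_{21}A_{11}^{-1}A_{12})\ge0. \tag{3.5}$$

Also $AU(U^TAU)^{-1}U^TA=A-\operatorname{diag}(0,A')$, so (2.1) reads

$$B_+=G+\operatorname{diag}(0,\,B'-G').$$

Thus $B_+$ has the first block row and column of $G$, and the Schur complement of $B$. It is therefore positive definite, and by (3.5),

$$\psi(B_+)=\psi(B')+D(G)=\psi(B)-D(B)+D(G).$$

Now $D(G)\le\psi(G)$ and $D(B)\ge0$, and for $p=1$ we have $D(B)=\delta(a,\|b\|)$. □

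The lemma rearranges known facts. For $p=1$ the last identity is the trace and determinant calculation of Byrd and Nocedal, in the form given by Rodomanov [2024, Lemma 2.1]. The determinant of a block update is computed by Gao and Goldfarb [2018, Lemma 4.8]. The splitting (3.5) is the chain rule for the relative entropy of Gaussian distributions, and it lets us treat all $p$ at once.

### 3.3 Global and Superlinear Convergence

**Theorem 3.1.** *Let Assumptions 3.1 hold, and let $B_0$ be any positive definite matrix. Then Algorithm 2.1 is well defined, however the matrices $U$ are chosen. Either it stops at $x_*$, or $x_k\to x_*$ and*

$$\lim_{k\to\infty}\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=0 .$$

**Proof.** Suppose that $x_k\in\Omega$, $g_k\ne0$, and $B_k$ is positive definite. Then (3.1) gives $f_{k+1}<f_k$, so $s_k\neq0$ and the segment $[x_k,x_{k+1}]$ lies in $\Omega$. By Lemma 3.1, $B_{k+1}$ is positive definite. So the algorithm is well defined, and it can stop only at $x_*$. Assume that it does not stop.

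Let $R=\nabla^2f(x_*)^{1/2}$. The change of variables $x\mapsto R(x-x_*)$, with $B\mapsto R^{-1}BR^{-1}$ and $U\mapsto RU$, preserves the algorithm and the products $g_k^Td_k$, and alters norms by bounded factors. It affects only the constants in Assumptions 3.1, and does not affect the conclusion. We may therefore assume that

$$x_*=0,\qquad f(0)=0,\qquad\nabla^2f(0)=I .$$

With $u_k=d_k/\|d_k\|$, write $B_ku_k=a_ku_k+b_k$, where $b_k^Tu_k=0$ and hence $a_k>0$. Put $\beta_k=\|b_k\|$ and $\delta_k=\delta(a_k,\beta_k)$.

*The change in $\psi$.* By (3.2) with $z=x_k$, both $\|x_k\|$ and $\|s_k\|$ are at most $2\|g_k\|/\mu_1$. Each matrix $G$ used in an update at iteration $k$ is a Hessian, or an average of Hessians, on $[x_k,x_{k+1}]$. Its eigenvalues $t$ therefore satisfy $t\ge\mu_1$ and $|t-1|\le4L\|g_k\|/\mu_1$. Since $\ln t\ge1-1/t$, we have $t-1-\ln t\le(t-1)^2/t$, and so $\psi(G)\le16nL^2\|g_k\|^2/\mu_1^3$. Applying (3.4) to the secant update and (3.3) to the extra updates gives

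$$\psi(B_{k+1})\le\psi(B_k)-\delta_k+K\|g_k\|^2,\qquad K=16(q+1)nL^2/\mu_1^3. \tag{3.6}$$

*The change in $f$.* Substituting $g_k=-\|d_k\|(a_ku_k+b_k)$ into (3.1) gives

$$f_k-f_{k+1}\ge\phi(a_k,\beta_k)\,\|g_k\|^2,\qquad\text{where}\quad\phi(a,\beta)=\frac{\min\{\eta_1a^2,\ \eta_2a\}}{a^2+\beta^2}. \tag{3.7}$$

*A decreasing quantity.* Let $M=\max_\Omega\|\nabla f\|$, and let $c>0$ be the minimum of the positive continuous function $\phi$ on the compact set $\{\delta\le2KM^2\}$. Then for every $k$,

$$K\|g_k\|^2\le\tfrac12\delta_k+\frac Kc\,(f_k-f_{k+1}). \tag{3.8}$$

Indeed, both terms on the right are nonnegative. If $\delta_k>2KM^2$, the first alone suffices, because $\|g_k\|\le M$. Otherwise the second alone suffices, by (3.7). Combining (3.6) and (3.8), we obtain

$$\psi(B_{k+1})+\frac Kc\,f_{k+1}\ \le\ \psi(B_k)+\frac Kc\,f_k-\tfrac12\delta_k. \tag{3.9}$$

Since $\psi$ and $f$ are nonnegative, $\sum_k\delta_k<\infty$.

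*Conclusion.* Both $\delta_k$ and $f_k-f_{k+1}$ tend to zero. By (3.8), $g_k\to0$, and hence $x_k\to0$. Moreover $(a_k,\beta_k)\to(1,0)$, so

$$\|g_k+d_k\|=\|(B_k-I)d_k\|=\big((a_k-1)^2+\beta_k^2\big)^{1/2}\|d_k\|=o(\|d_k\|).$$

By Assumption 3.1(4), $\lambda_k=1$ for all large $k$. Finally, $a_k\|d_k\|\le\|g_k\|\le\mu_2\|x_k\|$, and $\|x_k-g_k\|\le\frac12L\|x_k\|^2$ by the Lipschitz condition. Therefore, for large $k$,

$$\|x_{k+1}\|=\|x_k+d_k\|\le\|x_k-g_k\|+\|g_k+d_k\|=o(\|x_k\|).\qquad\square$$

The last paragraph of the proof is the familiar argument of Dennis and Moré [1974], and the normalization of the Hessian is the one used in Byrd and Nocedal's second pass. We make no claim of novelty for the fact that the gain in (3.6) is of second order in the Hessian error; compare the square-Dini condition used by An [2026] for a related secant method. Here that fact is what allows $f$ itself to appear in (3.9).

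## 4. Summary and Directions for Future Research

We have proved both convergence theorems of Byrd, Schnabel, and Shultz [1988], under their hypotheses and without appeal to any earlier convergence result. The proof has two ingredients. A BFGS update with any number of columns preserves a Schur complement, which gives (3.6). The only positive term in the change of $\psi$ is then absorbed by (3.8). The extra updates affect the argument only through the factor $q+1$ in the constant $K$.

Two questions remain. First, the constant $c$ is obtained by compactness and may be very small, so (3.9) does not replace the complexity bounds of Rodomanov [2024] or Jin, Jiang, and Mokhtari [2024]. It would be interesting to know whether a similar decreasing quantity can give bounds of that quality. Second, we discarded the nonnegative terms $D(B)$ that the extra updates subtract from $\psi$. Keeping them may be a way to measure how much a particular choice of directions improves on the BFGS method.
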